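# EFFICIENT ESTIMATION IN THE COX MODEL WITH A MISSING TIME-DEPENDENT COVARIATE OF UNSPECIFIED DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

When a covariate is measured at scheduled visits, its value at the failure time is not seen. Dupuy, Grama and Mesbah developed asymptotic theory for the Cox model in this situation under a parametric model for the covariate. We remove that model. For a bounded covariate that is constant between visits, we prove that the absolute value of the regression coefficient is identified if and only if the covariate depends on its past. For a nonzero coefficient, the same condition is necessary and sufficient for nonsingular information. When the sign is also identified, we construct estimators of the coefficient and the cumulative baseline hazard that are jointly asymptotically Gaussian and semiparametrically efficient, and we estimate their covariance consistently. Under independent censoring, no smoothness of the covariate distribution is needed. Censoring that depends on the recorded history is covered under a product rate condition.

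## 1. Introduction

In the regression model of Cox [6], a failure time $T$ with covariate process $Z$ has cumulative hazard

$$d\Lambda(t;Z)=e^{\beta_0Z(t)}\,d\Lambda_0(t).\tag{1.1}$$

The classical theory for estimating $\theta_0=(\beta_0,\Lambda_0)$ [1] requires the whole covariate path. In a longitudinal study, a subject who fails between two visits never provides the value that governed the failure. This missingness is nonignorable, so results for covariates missing at random, such as [17], do not apply.

Dupuy and Mesbah [10] proposed to maximize a joint likelihood for survival and the covariate. Dupuy, Grama and Mesbah [9] gave consistency and asymptotic normality theorems for this method. Their condition C4 requires a correctly specified finite-dimensional model for the covariate.

Efficient likelihood theory for joint models [25, 26] also uses a parametric longitudinal component. Tsiatis and Davidian [21] leave the random effects distribution free, but retain a parametric trajectory and normal errors. Aue, Hörmann and Ofner [2] study outcome-dependent drop-out for Gauss–Markov processes. The kernel method of Cao, Churpek, Zeng and Fine [4] needs no trajectory model, but it uses random visit times and converges more slowly than $n^{-1/2}$.

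The closest work without a covariate model is that of Scharfstein, Rotnitzky and Robins [19], where drop-out follows a Cox model in an outcome seen only for completers. In their basic model the baseline hazard depends freely on the observed covariates. The coefficient is then unidentified and is fixed in a sensitivity analysis. In (1.1), by contrast, past measurements do not enter the hazard, so they act as nonresponse instruments, or shadow variables. Identification and efficient estimation with such variables are studied in [7, 14, 15, 23] for a binary response indicator, and Díaz [8] treats longitudinal causal parameters. These results rest on further conditions, such as completeness, monotone likelihood ratios or a range condition on an integral operator.

In this paper the covariate distribution is unspecified, and we obtain three results.

1. The number $|\beta_0|$ is identified if and only if the covariate depends, in any way, on its past. A binary baseline value and one follow-up visit can suffice, even for a continuous covariate.
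2. For $\beta_0\ne0$, this dependence is also necessary and sufficient for nonsingular information. At $\beta_0=0$, the exact condition is dependence in mean.
3. Under independent censoring, one estimator of $(\beta_0,\Lambda_0)$ attains the information bound at every covariate distribution for which $\beta_0$ is identified and the information is nonsingular. A more general theorem allows history-dependent censoring.

We borrow several tools. Reweighting completers and computing a hazard by backward recursion come from [19]. Sample splitting and product rate conditions follow [5, 20]. The Fredholm argument for the information operator follows Murphy [16], as in [9].

Section 2 describes the model. Section 3 treats identifiability and information and defines the estimators. Section 4 establishes their large sample properties, and Section 5 discusses the scope of the results. The propositions are proved in the Appendix.

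## 2. The statistical model and the observed likelihood

Visits take place at $0=t_0<\dots<t_J=\tau$, and $I_j=(t_{j-1},t_j]$. Let $C\le\tau$ be the censoring time, and put

$$X=T\wedge C,\qquad \Delta=1_{\{T\le C\}},\qquad N(t)=\Delta1_{\{X\le t\}},\qquad Y(t)=1_{\{X\ge t\}}.$$

The indicator $A_j=1_{\{X>t_{j-1}\}}$ records entry into $I_j$, and $D_j=Y(t_j)$ records attendance at visit $j$. The value $Z_0$ is always observed, and $Z_j=Z(t_j)$ is observed when $D_j=1$. The data are $n$ independent copies of

$$O=(X,\Delta,Z_0,D_1Z_1,\dots,D_JZ_J),$$

whose law is $P$. Write $H_j=(Z_0,\dots,Z_{j-1})$ and $\mu_j(dh)=P(A_j=1,H_j\in dh)$. Conditions C1–C4 are assumed throughout.

**C1.** $Z(t)=Z_j$ for $t\in I_j$, all $Z_j$ lie in $[-c,c]$, and $P(X\ge\tau)>0$.

**C2.** Given $A_j=1$ and $H_j=h$, the law of $Z_j$ is an arbitrary Markov kernel $F_j(\cdot|h)$. Given $A_j=1$, $H_j$ and $Z_j$, the variables $T\wedge t_j$ and $C\wedge t_j$ are independent, and $T$ follows (1.1) on $I_j$.

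**C3.** For $t\in I_j$, the probability $K_j(t|h)=P(C\ge t\mid A_j=1,H_j=h,Z_j)$ does not depend on $Z_j$ and is bounded away from zero. Censoring at $t_j$, just after the measurement, may depend on $H_{j+1}$. The censoring mechanism does not involve $\theta$.

**C4.** $\beta_0$ is interior to a known compact set $B$. The function $\Lambda_0$ is continuous and nondecreasing, $\Lambda_0(0)=0$, and $0<\Lambda_0(I_j)<\infty$ for every $j$.

Condition C1 fixes two conventions. First, the likelihood (2.2) of [9] involves the whole path up to $X$ but integrates out only one value. It is a function of the data only if that value and the recorded ones determine the path, and we ensure this by taking a step function. Second, follow-up ends at a visit. Condition C2 replaces the parametric assumption of [9]. Conditions C2 and C3 also express independent, noninformative censoring.

For $\theta=(\beta,\Lambda)$ and $t\in I_j$, let $R(t)=\Lambda(t_j)-\Lambda(t)$. The law of $Z_j$ given $D_j=1$ and $H_j=h$ is

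$$Q_j(dz|h)\propto\exp\{-\Lambda(I_j)e^{\beta z}\}F_j(dz|h).\tag{2.1}$$

For fixed $\theta$ the map $F_j\mapsto Q_j$ is a bijection, so we may use $Q_j$ as the nuisance parameter. When $t\in I_j$ is understood, we drop the index $j$. Define

$$M(r,\beta,h)=\int\exp(re^{\beta z})\,Q(dz|h),\qquad m=\partial_r\log M,\qquad m_\theta(t,h)=m(R(t),\beta,h).$$

By (2.1),

$$P(T>t\mid A_j=1,H_j=h)=M(R(t),\beta,h)/M(\Lambda(I_j),\beta,h).$$

The hazard given the recorded history is therefore $m_\theta\,d\Lambda$. Up to factors for censoring and $Z_0$, the likelihood is

$$\{m_\theta(X,H)\,d\Lambda(X)\}^{\Delta}\exp\Big\{-\int_0^Xm_\theta(t,H)\,d\Lambda(t)\Big\}\prod_{j=1}^JQ_j(dZ_j|H_j)^{D_j}.\tag{2.2}$$

From now on, $M$, $m$ and their derivatives are evaluated at $(R_0(t),\beta_0,h)$ when no argument is shown. Put

$$y(t,h)=\frac{K(t|h)\,M}{M(\Lambda_0(I_j),\beta_0,h)},\qquad \pi(h)=y(t_j,h),\qquad k(t,h)=\frac{K(t|h)}{K(t_j|h)}.$$

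Then $y(t,h)=E[Y(t)\mid A_j=1,H_j=h]$ and $y=\pi kM$. The functions $y$, $\pi$ and $m$ are bounded above and away from zero. For $t\in I_j$, write $\mu[\psi](t)=\int\psi(t,h)\,\mu_j(dh)$.

For a pair $g=(b,\ell)$ consisting of a number and a function on $(0,\tau]$, let

$$\|g\|_\infty=|b|+\sup|\ell|,\qquad \|g\|_\Lambda=|b|+\|\ell\|_{L^2(\Lambda)}.$$

Let $\|g\|_v$ be $\|g\|_\infty$ plus the total variation of $\ell$, and let $\mathcal G=\{g:\|g\|_v<\infty\}$. We use the same symbols for a function alone. The sign $\lesssim$ hides a constant that does not depend on $n$, $h$ or the pair concerned.

## 3. Identifiability and construction of the estimators

Call $\theta$, with $\Lambda$ continuous, *compatible* if it produces $P$ for some covariate and censoring laws. Let $\mathcal B\subset\mathbb R$ be the set of values of $\beta$ in compatible pairs. We say that the covariate *depends on its past* if, for some $j$, the map $h\mapsto F_j(\cdot|h)$ is not $\mu_j$-a.e. constant. By (2.1), this is equivalent to the same property of the observable kernel $Q_j$.

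**PROPOSITION 1.** *Each $\beta\in\mathcal B$ belongs to exactly one compatible pair. Moreover:*

(i) *If the covariate does not depend on its past, then $\mathcal B=\mathbb R$.*

(ii) *If it does, then $\mathcal B\subset\{\beta_0,-\beta_0\}$.*

(iii) *We have $\mathcal B=\{\beta_0\}$ if, for some $j$ and two sets $S_0,S_1$ of positive $\mu_j$-measure, the laws of $Z_j$ given $\{D_j=1,H_j\in S_i\}$ are distinct and stochastically ordered.*

(iv) *We have $-\beta_0\in\mathcal B$ if every $Q_j(\cdot|h)$ is symmetric about a point $c_j$ that does not depend on $h$.*

Part (iv) shows that the sign cannot be dropped from (ii).

Next consider the submodel $\beta_0+\varepsilon b$, $(1+\varepsilon\ell)\,d\Lambda_0$, with $Q$ and the censoring law fixed. By (2.2), its score is $S_g=\int u_g(t,H)\,d\mathcal M(t)$, where $d\mathcal M=dN-Ym\,d\Lambda_0$ and

$$u_g(t,h)=\ell(t)+\frac1m\Big\{b\,\partial_\beta m+\partial_rm\int_{(t,t_j]}\ell\,d\Lambda_0\Big\}.$$

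We call the information *nonsingular* if $g=0$ is the only element of $\mathbb R\times L^2(\Lambda_0)$ for which $u_g=0$ holds $\Lambda_0\times\mu_j$-a.e. on every interval. Proposition 4 shows that this property survives when $Q$ is unknown.

**PROPOSITION 2.** *If $\beta_0\neq0$, the information is nonsingular if and only if the covariate depends on its past. If $\beta_0=0$, it is nonsingular if and only if $h\mapsto\int z\,F_j(dz|h)$ is not $\mu_j$-a.e. constant for some $j$. When the information is singular, $\beta_0$ has no regular estimator.*

We therefore add two conditions.

**C5.** $\mathcal B\cap B=\{\beta_0\}$.

**C6.** If $\beta_0=0$, then $\int z\,F_j(dz|h)$ is not $\mu_j$-a.e. constant for some $j$.

Condition C5 is necessary for consistent estimation over $B$, and C6 is necessary for regular estimation. Together they imply nonsingular information. For a covariate that depends on its past, C5 only settles the sign of $\beta_0$.

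Our estimators use an observable substitute for $Y(t)e^{\beta Z(t)}$. With $w=e^{\beta Z(t)}$, put

$$V(t,r,\beta)=Y(t)\,m(r,\beta,H)+D\,k(t,H)\,e^{rw}\{w-m(r,\beta,H)\}.$$

Let $\hat Q_j$ be kernels on $[-c,c]$. Let $\hat K_j(\cdot|h)\le1$ be nonincreasing and bounded below by a positive constant; for estimators, this bound need only hold with probability tending to one. Define $\hat m$, $\hat k$ and $\hat V$ from $(\hat Q,\hat K)$. Their errors are measured by

$$d_Q(h)=\int\big|(\hat Q-Q)((-\infty,z]\,|h)\big|\,dz,\qquad d_K(h)=\sup_{t\in I_j}|\hat K(t|h)-K(t|h)|,$$

and by $\delta_Q^2=\sum_j\int d_Q^2\,d\mu_j$ and $\delta_K^2=\sum_j\int d_K^2\,d\mu_j$.

**PROPOSITION 3.** *For fixed $(\hat Q,\hat K)$, $t\in I_j$, $\beta\in B$ and $r$ in a bounded interval,*

$$\big|E[\hat V(t,r,\beta)\mid A_j=1,H_j=h]-y(t,h)\,m(r,\beta,h)\big|\lesssim d_Q(h)\{d_K(h)+|r-R_0(t)|+|\beta-\beta_0|\}.$$

To define the efficient weights, let $e(t,z,h)=(e^{\beta_0z}-m)\exp\{R_0(t)e^{\beta_0z}\}/M$ and

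$$\Gamma_ha(t)=\frac1{\pi m}\int_{I_j}\Big\{\int e(t,z,h)\,e(s,z,h)\,Q(dz|h)\Big\}\,y(s,h)\,a(s)\,d\Lambda_0(s).$$

Put $a_g(\cdot,h)=(\mathrm{Id}+\Gamma_h)^{-1}u_g(\cdot,h)$. The information operator $\sigma=(\sigma_1,\sigma_2)$ is given by

$$\sigma_1g=\int_0^\tau\mu[y\,a_g\,\partial_\beta m]\,d\Lambda_0,\qquad \sigma_2g(t)=\mu[y\,a_g\,m](t)+\int_{(t_{j-1},t)}\mu[y\,a_g\,\partial_rm]\,d\Lambda_0.\tag{3.1}$$

For $f=(f_1,f_2)\in\mathcal G$, write $\theta(f)=f_1\beta+\int f_2\,d\Lambda$ and $\langle f,g\rangle=f_1b+\int f_2\ell\,d\Lambda_0$.

**PROPOSITION 4.** *Under C1–C6, $\sigma$ is a bijection of $\mathcal G$, and $\sigma^{-1}$ is bounded for both $\|\cdot\|_\infty$ and $\|\cdot\|_v$. Whether or not the censoring law is known, the efficient influence function for $\theta(f)$ is*

$$\varphi_f=\int_0^\tau a_{\sigma^{-1}f}(t,H)\,\{dN(t)-V(t,R_0(t),\beta_0)\,d\Lambda_0(t)\}.\tag{3.2}$$

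*It satisfies $P\varphi_f\varphi_{f'}=\langle f',\sigma^{-1}f\rangle$.*

We now define the estimators. Split the sample into three parts whose sizes differ by at most one. Let $P_n'$ and $P_n''$ be the empirical measures of the second and third parts.

*Step 1.* Compute $\hat Q$ and $\hat K$ from the first part. Explicit choices are given in Corollary 1.

*Step 2.* For $x\in\mathbb R^J$, let $H_j\le x$ mean coordinatewise comparison with the first $j$ coordinates of $x$. Put

$$N^x(t)=\int_0^t1_{\{H\le x\}}\,dN,\qquad W_n^x(t,r,\beta)=P_n'[1_{\{H\le x\}}\hat V(t,r,\beta)],\qquad W_n=P_n'\hat V.$$

For each $\beta$, define a step function $\Lambda_{n,\beta}$ by

$$d\Lambda_{n,\beta}(t)=\frac{dP_n'N(t)}{W_n(t,R_{n,\beta}(t),\beta)\vee n^{-1}}.\tag{3.3}$$

This is an explicit backward recursion, because $R_{n,\beta}(t)$ involves only the jumps in $(t,t_j]$. Let $\tilde\beta$ minimize over $B$, to within $1/n$,

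$$\Phi_n(\beta)=\sup_{x,t}\Big|P_n'N^x(t)-\int_0^tW_n^x(s,R_{n,\beta}(s),\beta)\,d\Lambda_{n,\beta}(s)\Big|.$$

Set $\tilde\Lambda=\Lambda_{n,\tilde\beta}$ and $\tilde\theta=(\tilde\beta,\tilde\Lambda)$.

*Step 3.* In the definitions of $y,\pi,m,u_g,\Gamma_h,a_g,\sigma$ and $\varphi_f$, replace $(\theta_0,Q,K)$ by $(\tilde\theta,\hat Q,\hat K)$, and replace $\mu_j$ by its empirical version $\hat\mu_j$ from the second part. Mark the results with a tilde. Since $\tilde\Lambda$ has finitely many jumps, the inversions reduce to finite linear systems. Form

$$\tilde\theta(f)+P_n''\tilde\varphi_f,\tag{3.4}$$

omitting the correction if $\tilde\sigma$ is singular. Let $\hat\theta_n(f)$ be the average of (3.4) over the three cyclic permutations of the parts. Finally, put

$$\hat\beta_n=\hat\theta_n(1,0),\qquad \hat\Lambda_n(s)=\hat\theta_n(0,1_{(0,s]}).$$

We denote by $\mathcal F$ the set of these pairs $f$.

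## 4. Large sample properties

Two standard facts are used repeatedly. First, integration by parts gives

$$\Big|\int\psi\,d(\Lambda-\Lambda')\Big|\lesssim\|\psi\|_v\,\|\Lambda-\Lambda'\|_\infty.\tag{4.1}$$

Second, suppose that the paths $t\mapsto\psi_t(O)$ are uniformly bounded in $\|\cdot\|_v$. Then the class $\{\psi_t\}$ has polynomial $L^2(P)$ bracketing numbers, with constants depending only on that bound. To see this, write the process as a difference of bounded monotone processes, and bracket each one where its mean increases by $\varepsilon^2$.

Polynomial bracketing also holds for orthant indicators. It is preserved by sums, by bounded products and by Lipschitz dependence on a bounded Euclidean parameter. Such classes are Donsker. The supremum over them of the empirical mean minus the true mean is $O_P(n^{-1/2})$, and it is $o_P(n^{-1/2})$ if their $L^2(P)$ radius tends to zero ([22], Theorem 19.5 and Lemma 19.36). We call this the *bracketing bound*, and we apply it conditionally on earlier parts of the sample.

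### 4.1. Consistency

**THEOREM 1.** *Assume C1–C5 and $\delta_Q=o_P(1)$. Then $\|\tilde\theta-\theta_0\|_\infty=o_P(1)$, whether or not $\hat K$ is consistent. If C6 also holds, then*

$$\|\tilde\theta-\theta_0\|_\infty=O_P(n^{-1/2}+\delta_Q\delta_K).$$

PROOF. We first study the population version of Step 2, and then compare the two versions.

Put $W^x(t,r,\beta)=\mu[1_{\{h\le x\}}\,y\,m(r,\beta,h)](t)$, and define $W$ in the same way without the indicator. Then

$$W\ge w_*:=P(X\ge\tau)\min_{\beta\in B,\,|z|\le c}e^{\beta z}>0.$$

Also $dPN=W_0\,d\Lambda_0$, where $W_0(t)=W(t,R_0(t),\beta_0)$. On each $I_j$, consider

$$R_\beta(t)=\int_{(t,t_j]}\frac{W_0(s)}{W(s,R_\beta(s),\beta)}\,d\Lambda_0(s).$$

The integrand is bounded, and its first two derivatives in $(r,\beta)$ are bounded on compact sets. By Picard iteration and Gronwall's inequality, there is a unique solution, and $R_\beta\le1/w_*$. The corresponding $\Lambda_\beta$ satisfies $\Lambda_{\beta_0}=\Lambda_0$. Its density with respect to $\Lambda_0$ is Lipschitz in $\beta$ for the supremum norm, and for some bounded $\ell$,

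$$d\Lambda_\beta/d\Lambda_0=1+(\beta-\beta_0)\ell+O(|\beta-\beta_0|^2).$$

Define $\Phi$ as $\Phi_n$ was defined, using $P$, $W^x$ and $\Lambda_\beta$. It is continuous and $\Phi(\beta_0)=0$. Suppose that $\Phi(\beta)=0$. Since orthants determine measures and $y>0$, the hazard under $(\beta,\Lambda_\beta)$ equals the true hazard for almost every history. This pair is then compatible by (2.2), so $\beta=\beta_0$ by C5.

Near $\beta_0$, the expression inside the absolute value in $\Phi$ equals

$$-(\beta-\beta_0)\int_0^t\mu[1_{\{h\le x\}}\,y\,m\,u_{(1,\ell)}]\,d\Lambda_0+O(|\beta-\beta_0|^2).$$

Under C6, Proposition 2 shows that the integral is nonzero for some $(x,t)$. By compactness of $B$, we then have

$$|\beta-\beta_0|\lesssim\Phi(\beta),\qquad\beta\in B.\tag{4.2}$$

We turn to the comparison. The bracketing bound and Proposition 3 give

$$|W_n^x-W^x|(t,r,\beta)\le O_P(1)\big[n^{-1/2}+\delta_Q\{\delta_K+|r-R_0(t)|+|\beta-\beta_0|\}\big],\tag{4.3}$$

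uniformly in $x$, $t$, $\beta\in B$ and $0\le r\le2/w_*$. With probability tending to one, $W_n\ge w_*/2$ on this set. Backward induction in (3.3) then gives $R_{n,\beta}\le2/w_*$, and the truncation at $1/n$ is inactive.

Put $\eta_n(\beta)=n^{-1/2}+\delta_Q(\delta_K+|\beta-\beta_0|)$. We have

$$(R_{n,\beta}-R_\beta)(t)=\int_{(t,t_j]}\Big\{\frac1{W_n(s,R_{n,\beta}(s),\beta)}-\frac1{W(s,R_\beta(s),\beta)}\Big\}dP_n'N(s)+\int_{(t,t_j]}\frac{d(P_n'-P)N(s)}{W(s,R_\beta(s),\beta)}.$$

The last term is $O_P(n^{-1/2})$ uniformly, by (4.1). By (4.3) and Lipschitz continuity in $r$, the expression in braces is at most a constant times $|R_{n,\beta}-R_\beta|(s)$, plus $O_P(1)\eta_n(\beta)$. The discrete backward Gronwall inequality gives

$$\|\Lambda_{n,\beta}-\Lambda_\beta\|_\infty\le O_P(1)\,\eta_n(\beta),\tag{4.4}$$

uniformly in $\beta$.

The bracketing bound for $N^x$, with (4.1), (4.3) and (4.4), now gives $|\Phi_n-\Phi|(\beta)\le O_P(1)\eta_n(\beta)$. Since $\Phi_n(\tilde\beta)\le\Phi_n(\beta_0)+1/n$, we obtain

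$$\Phi(\tilde\beta)\le O_P(1)\,\eta_n(\tilde\beta)=o_P(1).$$

Hence $\tilde\beta$ is consistent. Under C6, use (4.2) and absorb the term $O_P(\delta_Q)|\tilde\beta-\beta_0|$ into the left side. This gives the stated rate for $\tilde\beta$. Both conclusions pass to $\tilde\Lambda$ by (4.4). □

### 4.2. Asymptotic normality and efficiency

**THEOREM 2.** *Assume C1–C6 and*

$$\delta_Q+\delta_K=o_P(1),\qquad\delta_Q\delta_K=o_P(n^{-1/2}).\tag{4.5}$$

*Then*

$$\sup_{f\in\mathcal F}\Big|\hat\theta_n(f)-\theta_0(f)-\frac1n\sum_{i=1}^n\varphi_f(O_i)\Big|=o_P(n^{-1/2}).$$

*The sequence $\sqrt n(\hat\beta_n-\beta_0,\hat\Lambda_n-\Lambda_0)$ converges weakly in $\mathbb R\times l^\infty[0,\tau]$ to a tight centered Gaussian process with covariance $\langle f',\sigma^{-1}f\rangle$, $f,f'\in\mathcal F$. The estimator is regular and semiparametrically efficient. The covariance is estimated consistently, uniformly on $\mathcal F^2$, by*

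$$f_1'(\tilde\sigma^{-1}f)_1+\int f_2'\,(\tilde\sigma^{-1}f)_2\,d\tilde\Lambda.\tag{4.6}$$

PROOF. By Theorem 1, $\|\tilde\theta-\theta_0\|_\infty=O_P(n^{-1/2})$. The error of (3.4) is

$$P_n''\varphi_f+\{(\tilde\theta-\theta_0)(f)+P\tilde\varphi_f\}+(P_n''-P)(\tilde\varphi_f-\varphi_f).\tag{4.7}$$

We show in four lemmas that the last two terms are negligible. The first lemma sharpens (4.1) for $\tilde\Lambda$.

**LEMMA 1.** *Let $\psi$ range over random sets of functions on which $\sup\|\psi\|_v=O_P(1)$ and $\sup\|\psi\|_\infty=o_P(1)$. Then $\sup|\int\psi\,d(\tilde\Lambda-\Lambda_0)|=o_P(n^{-1/2})$.*

PROOF. Put $\tilde W(t)=W_n(t,\tilde R(t),\tilde\beta)$. Then $\|1/\tilde W\|_v=O_P(1)$, and (4.3) gives $\|\tilde W-W_0\|_\infty=O_P(n^{-1/2})$. By (3.3),

$$\int\psi\,d(\tilde\Lambda-\Lambda_0)=\int\frac{\psi}{\tilde W}\,d(P_n'-P)N+\int\psi\Big(\frac{W_0}{\tilde W}-1\Big)d\Lambda_0.$$

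The second term is $o_P(n^{-1/2})$. The class of functions $\Delta\chi(X)$, with $\chi$ in a ball for $\|\cdot\|_v$, is Donsker ([22], Example 19.11). Its asymptotic equicontinuity shows that the first term is also $o_P(n^{-1/2})$. □

We next control the estimated operators. Let $d(h)=d_Q(h)+d_K(h)+\|\tilde\theta-\theta_0\|_\infty$.

**LEMMA 2.** *With probability tending to one,*

$$\|\tilde a_g(\cdot,h)-\ell\|_v\lesssim\|g\|_\infty,\qquad\|(\tilde a_g-a_g)(\cdot,h)\|_\infty\lesssim d(h)\|g\|_v,$$

*and $\tilde\sigma$ is a bijection of $\mathcal G$ whose inverse is bounded by a constant for both $\|\cdot\|_\infty$ and $\|\cdot\|_v$. Moreover,*

$$\sup_{\|f\|_v\le1}\|\tilde\sigma^{-1}f-\sigma^{-1}f\|_\infty=o_P(1).$$

PROOF. The bounds (A.4) and (A.5) in the Appendix do not use continuity of $\Lambda_0$. They therefore hold for the estimated quantities with probability tending to one. This gives the first inequality.

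The coefficients of $u_g$ and the kernel of $\Gamma_h$ differ from their estimates by at most a constant times $d(h)$. Indeed, they are smooth functions of $K$, of $(R,\beta)$, and of $Q$-integrals of Lipschitz functions. Now

$$(\mathrm{Id}+\tilde\Gamma_h)(\tilde a_g-a_g)=\tilde u_g-u_g-(\tilde\Gamma_h-\Gamma_h)a_g.$$

By (4.1), the right side is $\lesssim d(h)\|g\|_v$ in supremum norm. The second inequality follows from (A.4).

We claim that

$$\sup_{\|g\|_v\le1}\|(\tilde\sigma-\sigma)g\|_\infty=o_P(1).\tag{4.8}$$

There are three replacements to make in (3.1).

- Replacing the integrands costs at most a constant times $\sum_j\int d(h)\,\hat\mu_j(dh)$. This is $o_P(1)$, because $\hat\mu_j$ is independent of $(\hat Q,\hat K)$.
- Replacing $\hat\mu$ by $\mu$ costs $o_P(1)$ uniformly. To see this, write $a_g=\ell+(a_g-\ell)$. The bracketing bound handles the first part uniformly, and it handles the second for each fixed $g$. By (A.4), the second part is Lipschitz in $g$ for $\|\cdot\|_{\Lambda_0}$, and the unit ball of $\mathcal G$ is totally bounded for that seminorm.
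- Replacing $\tilde\Lambda$ by $\Lambda_0$ costs $o_P(1)$, by (4.1).

This proves (4.8).

As in (A.5), write $\tilde\sigma g=(b,\tilde p\ell)+\tilde{\mathcal T}g$. This decomposition gives $\|g\|_v\lesssim\|\tilde\sigma g\|_v+\|g\|_\infty$. By Proposition 4 and (4.8),

$$\|g\|_\infty\lesssim\|\sigma g\|_\infty\le\|\tilde\sigma g\|_\infty+o_P(1)\|g\|_v.$$

Hence $\|g\|_v\lesssim\|\tilde\sigma g\|_v$ for all $g$, with probability tending to one. The operator $\tilde{\mathcal T}$ has finite rank, since it depends only on $b$ and on the values of $\ell$ at the jumps of $\tilde\Lambda$. The injective operator $\tilde\sigma$ is therefore onto.

For the supremum norm, put $g'=(f_1,f_2/\tilde p)$. Then $\tilde\sigma^{-1}f=g'-\tilde\sigma^{-1}\tilde{\mathcal T}g'$ and $\|\tilde{\mathcal T}g'\|_v\lesssim\|f\|_\infty$. Thus $\|\tilde\sigma^{-1}f\|_\infty\lesssim\|f\|_\infty$. The last assertion follows from (4.8) and the identity $\tilde\sigma^{-1}-\sigma^{-1}=\sigma^{-1}(\sigma-\tilde\sigma)\tilde\sigma^{-1}$. □

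For $f\in\mathcal F$, abbreviate $a=a_{\sigma^{-1}f}$ and $\tilde a=\tilde a_{\tilde\sigma^{-1}f}$. Lemma 2 gives, uniformly in $f$ and $h$,

$$\|\tilde a(\cdot,h)\|_v+\|a(\cdot,h)\|_v\lesssim1,\qquad\|(\tilde a-a)(\cdot,h)\|_\infty\lesssim d(h)+o_P(1).\tag{4.9}$$

**LEMMA 3.** $\sup_{f\in\mathcal F}|(\tilde\theta-\theta_0)(f)+P\tilde\varphi_f|=o_P(n^{-1/2})$.

PROOF. By Proposition 3 and the Cauchy–Schwarz inequality,

$$-P\tilde\varphi_f=\int\mu[y\,\tilde a\,m_{\tilde\theta}]\,d(\tilde\Lambda-\Lambda_0)+\int\mu[y\,\tilde a\,(m_{\tilde\theta}-m)]\,d\Lambda_0+O_P\{\delta_Q(\delta_K+n^{-1/2})\}.$$

Here $m_{\tilde\theta}$ uses the true $Q$. The remainder is $o_P(n^{-1/2})$ by (4.5).

By (4.9) and Lemma 1, the first integral equals $\int\mu[y\,a\,m]\,d(\tilde\Lambda-\Lambda_0)+o_P(n^{-1/2})$. By (4.9) and Taylor's formula, the second equals

$$\int\mu\big[y\,a\,\{(\tilde\beta-\beta_0)\,\partial_\beta m+(\tilde R-R_0)\,\partial_rm\}\big]\,d\Lambda_0+o_P(n^{-1/2}).$$

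Let $g=\sigma^{-1}f$. By Fubini's theorem and (3.1), the two leading terms add up to

$$(\tilde\beta-\beta_0)\,\sigma_1g+\int\sigma_2g\,d(\tilde\Lambda-\Lambda_0)=(\tilde\theta-\theta_0)(f).\qquad\square$$

**LEMMA 4.** *The class $\{\varphi_f:f\in\mathcal F\}$ is Donsker, and $\sup_{f\in\mathcal F}|(P_n''-P)(\tilde\varphi_f-\varphi_f)|=o_P(n^{-1/2})$.*

PROOF. For each observation, $\varphi_f$ and $\tilde\varphi_f$ are linear in $f$ and bounded by a constant times $\|f\|_\infty$. Apply this to step functions $f_2$ with values $\pm1$. It follows that, for $f=(0,1_{(0,s]})$, both have uniformly bounded total variation in $s$. By (4.1) and (4.9),

$$\sup_{f\in\mathcal F}|\tilde\varphi_f-\varphi_f|\lesssim\sum_jA_j\,d(H_j)+o_P(1).$$

The $L^2(P)$ norm of the right side is $o_P(1)$. The bracketing bound gives both assertions. □

Lemmas 3 and 4 reduce (4.7) to $P_n''\varphi_f+o_P(n^{-1/2})$, uniformly on $\mathcal F$. Averaging over the three permutations gives the expansion, and the Donsker property gives weak convergence. Regularity and efficiency follow from Proposition 4, because an estimator that is asymptotically linear in the efficient influence function, with a tight limit, has both properties ([22], Lemma 25.23 and Theorem 25.48). Consistency of (4.6) follows from Lemma 2 and (4.1). □

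We finish with explicit choices for Step 1. Partition each history space into cubes of side $n^{-1/(2J)}$. Define the *histogram estimator* $\hat Q_j(\cdot|h)$ as the empirical law of $Z_j$ among first-part subjects with $D_j=1$ and with $H_j$ in the cube containing $h$. Use the point mass at zero for an empty cube.

**COROLLARY 1.** *Assume C1–C5.*

(i) *With the histogram estimator and $\hat K\equiv1$, the estimator $\tilde\theta$ is consistent, with no further condition on the covariate or censoring laws.*

(ii) *Assume C6, and suppose that $K_j(t|h)$ does not depend on $h$, or depends on it only through a known finite stratification. Use the histogram estimator, and let $\hat K_j$ be the (stratified) Kaplan–Meier estimator of censoring among subjects with $A_j=1$. Then all conclusions of Theorem 2 hold, with no further condition on the $F_j$.*

(iii) *Assume C6. Suppose that $K_j(t|h)$ is continuous in $t\in I_j$, has a known positive lower bound, and depends arbitrarily on $h$. Let $\hat K_j$ be the Kaplan–Meier estimator within cubes, truncated at that bound. Then all conclusions of Theorem 2 hold for any $\hat Q$ with $\delta_Q=O_P(n^{-1/2})$.*

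PROOF. A partitioning regression estimator of a bounded response is $L^2$-consistent for every distribution, provided that the cell diameters tend to zero and the number of cells is $o(n)$ ([12], Theorem 4.2). Apply this to $1_{\{Z_j\le z\}}$ among subjects with $D_j=1$, whose number is of order $n$. Their histories have law proportional to $\pi\,d\mu_j$, and $\pi$ is bounded below. Integration over $z\in[-c,c]$ and dominated convergence give $\delta_Q=o_P(1)$. This proves (i).

The Kaplan–Meier estimator is a function of the empirical at-risk and censoring subdistribution functions. This function is Hadamard differentiable, hence continuous, for the supremum norm when the at-risk probability is bounded below ([22], Section 20.3). In (ii), this gives $\delta_K=O_P(n^{-1/2})$, so (4.5) holds.

In (iii), apply partitioning consistency to these two empirical functions at each fixed $t$. They are monotone in $t$ with continuous limits, so the convergence is uniform in $t$, in probability jointly over the sample and $h$. Continuity of the Kaplan–Meier map and bounded convergence give $\delta_K=o_P(1)$. Again (4.5) holds. □

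Part (iii) covers the parametric situation. Suppose that $F_j(\cdot|h;\alpha)$ is Lipschitz in $\alpha$, uniformly in $h$, for the distance used in $d_Q$. Inserting any $\sqrt n$-consistent estimator of $(\alpha,\theta)$ into (2.1) then gives $\delta_Q=O_P(n^{-1/2})$.

## 5. Discussion

Under C1, the parametric covariate model of [9] is not needed for consistency. Under independent censoring it is not needed for the $\sqrt n$ rate or the Gaussian limit either. It is replaced by C5 and C6, and neither of these can be removed.

Our covariance has the same algebraic form as that in Theorem 2 of [9], but the operator differs. The operator displayed there is the information for completely observed covariates, with no term for the loss caused by the missing value. Operator (3.1) accounts for that loss and for the unknown covariate law. None of our proofs uses a result of [9].

The results have limits. They concern one bounded covariate that is constant between visits, and they use the absence of lagged values from (1.1). Consistency is proved in probability, and the limit theorems hold at each fixed law, not uniformly near a covariate independent of its past. Proposition 1 gives sufficient conditions for the sign to be identified and for it to be ambiguous, but not a complete classification. Finally, when both the covariate law and the censoring law depend arbitrarily on a continuous history, we obtain the $\sqrt n$ limit only under (4.5). The work of Robins and Ritov [18] suggests that some such restriction is unavoidable, but we have not proved this here.

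## APPENDIX

PROOF OF PROPOSITION 1. The law $P$ determines $Q_j$ and the hazard given the history. Conversely, by (2.2), a parameter that reproduces this hazard also reproduces $P$, once $Q$ and the censoring law are kept. Since $\int_{(t,t_j]}m_\theta\,d\Lambda=\log M(R(t),\beta,h)$, compatibility is equivalent to

$$M(R(t),\beta,h)=M(R_0(t),\beta_0,h)\quad\text{for all }j,\ \mu_j\text{-a.e. }h\text{ and all }t\in I_j.\tag{A.1}$$

The function $M$ increases strictly in $r$ from $0$ to $\infty$, and it equals $1$ at $r=0$. Hence $\beta$ determines $\Lambda$. If no $Q_j$ depends on $h$, then (A.1) has a continuous nonincreasing solution $R$ with $R(t_j)=0$ for every $\beta$. This proves (i).

Under the symmetry in (iv), $M(r,-\beta_0,h)=M(re^{-2\beta_0c_j},\beta_0,h)$. Thus $R=e^{2\beta_0c_j}R_0$ solves (A.1) for $\beta=-\beta_0$, which proves (iv).

We now prove (ii). Let $\beta\in\mathcal B$. Choose an interval and two histories at which (A.1) holds and the laws $Q^0,Q^1$ differ. Let $\mathcal V$ be the real span of $Q^0$ and $Q^1$. For $\nu\in\mathcal V$, define entire functions of exponential type by

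$$G_\nu(x)=\int\exp(xe^{\beta_0z})\,\nu(dz),\qquad G^*_\nu(x)=\int\exp(xe^{\beta z})\,\nu(dz).$$

Write $G_i$ and $G_i^*$ when $\nu=Q^i$. The map $\psi=G_0^{-1}\circ G_0^*$ is an increasing real-analytic diffeomorphism of $\mathbb R$ with $\psi(0)=0$. By (A.1) and C4, $G_1^*=G_1\circ\psi$ on an interval. Analytic continuation gives

$$G_\nu^*=G_\nu\circ\psi\quad\text{on }\mathbb R,\qquad\nu\in\mathcal V.\tag{A.2}$$

Suppose that exactly one of $\beta,\beta_0$ is zero, and take $\nu=Q^1-Q^0$. One side of (A.2) vanishes identically. Uniqueness of Laplace transforms, applied to the other side, gives $\nu=0$, which is false. It remains to exclude the case in which both coefficients are nonzero and $|\beta|\neq|\beta_0|$.

*All nonzero elements of $\mathcal V$ have the same support endpoints.* For a nonzero finite signed measure $\lambda$ with compact support, the Paley–Wiener and Phragmén–Lindelöf theorems give ([3], Chapter 6)

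$$\limsup_{x\to+\infty}\frac1x\log\Big|\int e^{\pm xw}\lambda(dw)\Big|=\max_{w\in\operatorname{supp}\lambda}(\pm w).$$

For a positive measure the upper limit is a limit. Taking $\nu=Q^0$ in (A.2), we find that $\psi(x)/x\to\kappa_\pm\in(0,\infty)$ as $x\to\pm\infty$. For any $\nu\ne0$ in $\mathcal V$, it follows that

$$\max e^{\beta z}=\kappa_+\max e^{\beta_0z},\qquad\min e^{\beta z}=\kappa_-\min e^{\beta_0z},$$

where the extrema are over the support of $\nu$. If $z_-\le z_+$ are the endpoints of that support, taking logarithms gives

$$(|\beta|-|\beta_0|)(z_+-z_-)=\log(\kappa_+/\kappa_-),\qquad(\beta-\beta_0)(z_++z_-)=\log(\kappa_+\kappa_-).\tag{A.3}$$

Thus $z_-$ and $z_+$ do not depend on $\nu$.

*The two pairs of transforms have a common factor.* We show that there are entire functions $\gamma_0,\gamma_1,\xi,\xi^*$ such that

$$G_i=\gamma_i\circ\xi,\qquad G_i^*=\gamma_i\circ\xi^*,\qquad\xi^*=\xi\circ\psi\ \text{ near }0.$$

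Factoring entire functions through a Riemann surface is a known device; compare [11].

Let $\Sigma$ be the Riemann surface of the complete analytic function generated by the germ $G_1\circ G_0^{-1}$ at $G_0(0)=1$. Adjoin the algebraic branch points at which both the variable and the function are finite ([24], Sections 2 and 3). The surface is connected, and the variable and the function define a holomorphic map $\iota:\Sigma\to\mathbb C^2$.

At a point $x$ with $G_0'(x)\ne0$, the local inverse of $G_0$ defines a germ $G_1\circ G_0^{-1}$. This germ continues the initial one, because the zeros of $G_0'$ are isolated and their complement is connected. At a zero of $G_0'$, we obtain a convergent Puiseux series instead. Thus $(G_0,G_1)$ lifts through $\iota$ to a nonconstant holomorphic map $\mathbb C\to\Sigma$. By (A.2), $(G_0^*,G_1^*)$ has the same initial germ, so it also lifts. Near zero, the second lift is the first composed with $\psi$.

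The universal cover of $\Sigma$ is not the disc, by Liouville's theorem. It is not the sphere, since $\iota$ is nonconstant. By uniformization it is $\mathbb C$. Lift the two maps to this cover, with the same value at zero, to obtain $\xi$ and $\xi^*$. Let $(\gamma_0,\gamma_1)$ be $\iota$ composed with the covering map. These functions have the required properties. By linearity, $G_\nu=\gamma_\nu\circ\xi$ for every $\nu\in\mathcal V$.

*The functions $\xi$ and $\xi^*$ are affine.* We use two classical theorems. Pólya's theorem states that if $\gamma\circ\xi$ has finite order and $\xi$ is transcendental, then $\gamma$ has order zero ([13], Theorem 2.9). Wiman's theorem implies that, for a nonconstant entire function of order below $1/2$, the minimum modulus tends to infinity along some sequence of circles $|\zeta|=r\to\infty$ ([3], Chapter 3).

Suppose that $\xi$ is transcendental. Then some circle surrounding $\xi(0)$ has $|\gamma_0|>1$ on it. Since $0<G_0\le1$ on $(-\infty,0]$, the curve $\xi((-\infty,0])$ stays inside this circle. As $x\to-\infty$ we have $G_0(x)\to0$, so the cluster set of $\xi(x)$ is a connected set of zeros of $\gamma_0$. It is therefore a single point $\zeta$.

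Since $G_1(x)\to0$ as well, the linearly independent functions $\gamma_0$ and $\gamma_1$ both vanish at $\zeta$. Hence the order $k_\nu\ge1$ of the zero of $\gamma_\nu$ at $\zeta$ takes two different values on $\mathcal V\setminus\{0\}$. As $x\to-\infty$,

$$\log|G_\nu(x)|=k_\nu\log|\xi(x)-\zeta|+O(1).$$

Divide by $|x|$ and take upper limits. The positive number $\min_{\operatorname{supp}\nu}e^{\beta_0z}$ is then proportional to $k_\nu$. This contradicts the constancy of the support endpoints, so $\xi$ is a polynomial.

Suppose that its degree is at least two. Then the sum of the roots of $\xi(x)=\zeta$ does not depend on $\zeta$. Every $\zeta\in\mathbb C$ therefore has a preimage in one fixed left half-plane. The function $G_0$ is bounded there, so $\gamma_0$ is bounded and hence constant, which is false. Thus $\xi$ is affine. The same argument applies to $\xi^*$.

It follows that $\psi$ is affine, so $\kappa_+=\kappa_-$. By (A.3), $z_+=z_-$. Then $Q^0$ and $Q^1$ are the same point mass, a contradiction. This proves (ii).

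For (iii), average (A.1) over the histories of attendees in $S_0$ and in $S_1$. Let $\nu$ be the stochastically larger law minus the smaller. For $r>0$, the integral $\int\exp(re^{\beta z})\,\nu(dz)$ has the strict sign of $\beta$. Hence $\beta$ and $\beta_0$ have the same sign, and (ii) gives $\beta=\beta_0$. □

PROOF OF PROPOSITION 2. If $\beta_0=0$, then $m=1$, $\partial_rm=0$ and $Q=F$. Direct differentiation gives $u_g=\ell+b\int z\,F(dz|h)$, and the criterion follows.

Let $\beta_0\ne0$. If the covariate does not depend on its past, then $u_{(1,\ell)}=0$ is a linear Volterra equation whose bounded coefficients are free of $h$. It has a bounded solution $\ell$, so the information is singular.

Conversely, suppose that $u_g=0$, and put $\rho(t)=\int_{(t,t_j]}\ell\,d\Lambda_0$. The product rule gives, for almost every $h$ and all $t$,

$$0=\int_{(t,t_j]}m\,u_g\,d\Lambda_0=\rho(t)\,m+b\,\partial_\beta\log M.$$

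If $b=0$, then $\rho=0$ and $g=0$. Suppose that $b\neq0$, and write $w=e^{\beta_0z}$. The last display shows that the ratio

$$\chi(r)=\frac{\int w\log w\;e^{rw}\,Q(dz|h)}{\int w\,e^{rw}\,Q(dz|h)}$$

does not depend on $h$ for $0<r<\Lambda_0(I_j)$, outside one null set of histories. By analyticity, this holds for all real $r$.

Take two histories outside that null set, and let $\nu$ be the difference of the corresponding laws of $w$. Put $L(s)=\int e^{-sw}\nu(dw)$. Then $L(0)=L(\infty)=0$ and

$$\int w\log w\;e^{-sw}\,\nu(dw)=-\chi(-s)\,L'(s).$$

If $\nu\ne0$, we may change its sign so that $L$ attains a positive maximum over $[0,\infty)$ at some $s>0$. At that point $L'(s)=0$. We use the classical Lévy–Khintchine representation

$$w\log w=c_0w+\int_0^\infty\big(e^{-xw}-1+xw1_{\{x\le1\}}\big)\frac{dx}{x^2},$$

where $c_0$ is a constant; it follows by substituting $x'=xw$. Integrating against $e^{-sw}\nu(dw)$ and using $L'(s)=0$, we obtain

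$$0=\int_0^\infty\{L(s+x)-L(s)\}\frac{dx}{x^2}.$$

The integrand is nonpositive, and it is negative for large $x$. This contradiction shows that $\nu=0$. Since $j$ was arbitrary, the covariate does not depend on its past.

Finally, in each singular case we have found a bounded $g$ with $b=1$ and $S_g=0$. Along this submodel, the laws of the sample at $\varepsilon=0$ and $\varepsilon=n^{-1/2}$ merge in total variation, while $\sqrt n\,\beta$ changes by one. The limit law of a regular estimator would then be invariant under a unit shift, which is impossible. □

PROOF OF PROPOSITION 3. Evaluate $M$, $m$ and $\hat m$ at $(r,\beta,h)$. The conditional expectation of $\hat V$ is

$$y\hat m+\pi\hat kM(m-\hat m)=ym+(y-\pi\hat kM)(\hat m-m).$$

The function $m$ is a ratio of $Q$-integrals of Lipschitz functions, with denominator bounded below. Hence $|\hat m-m|\lesssim d_Q(h)$. Since $y=\pi kM(R_0(t),\beta_0,h)$, the other factor is $\lesssim d_K(h)+|r-R_0(t)|+|\beta-\beta_0|$. □

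PROOF OF PROPOSITION 4. The operator $\Gamma_h$ is self-adjoint on $L^2(I_j,ym\,d\Lambda_0)$, and

$$\int a\,(\Gamma_ha)\,ym\,d\Lambda_0=\frac1\pi\int\Big(\int a\,y\,e\,d\Lambda_0\Big)^2dQ\ge0.$$

Thus $\mathrm{Id}+\Gamma_h$ has a positive definite inverse of norm at most one on that space. The equation $a=u-\Gamma_ha$ then defines the solution at every $t$.

The kernel of $\Gamma_h$ is bounded and has uniformly bounded variation in each variable, because $R_0$ and $K$ are monotone on $I_j$. Therefore $\|\Gamma_ha\|_v\lesssim\|a\|_{\Lambda_0}$. Also $\|u_g(\cdot,h)-\ell\|_v\lesssim\|g\|_{\Lambda_0}$. It follows that

$$\|(\mathrm{Id}+\Gamma_h)^{-1}u\|_\infty\lesssim\|u\|_\infty,\qquad\|a_g(\cdot,h)-\ell\|_v\lesssim\|g\|_{\Lambda_0}.\tag{A.4}$$

The function $p=\mu[ym]$ has bounded variation and is bounded away from zero. By (3.1) and (A.4),

$$\sigma g=(b,p\ell)+\mathcal Tg,\qquad\|\mathcal Tg\|_v\lesssim\|g\|_{\Lambda_0}.\tag{A.5}$$

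By Helly's theorem, $\mathcal T$ is compact on $\mathbb R\times L^2(\Lambda_0)$. Fubini's theorem gives

$$\langle\sigma g,g'\rangle=\int\mu[y\,m\,a_g\,u_{g'}]\,d\Lambda_0.\tag{A.6}$$

If $\sigma g=0$, take $g'=g$. Positive definiteness of $(\mathrm{Id}+\Gamma_h)^{-1}$ gives $u_g=0$, and Proposition 2 gives $g=0$. By the Fredholm alternative, $\sigma$ has a bounded inverse on $\mathbb R\times L^2(\Lambda_0)$. For $f\in\mathcal G$, the formula $\ell=(f_2-(\mathcal Tg)_2)/p$ selects the unique version of the solution that satisfies $\sigma g=f$ everywhere. By (A.5), this version obeys both asserted norm bounds.

It remains to identify the efficient influence function. Let $q=(q_j)$ be bounded with $\int q_j(z,h)\,Q_j(dz|h)=0$. By (2.2), the submodel $(1+\varepsilon q_j)\,dQ_j$ has score

$$S'_q=\sum_jD_j\,q_j(Z_j,H_j)+\int\frac1m\Big(\int e\,q\,dQ\Big)\,d\mathcal M.$$

For bounded $a$, let $U(a)=\int a\,\{dN-V(t,R_0(t),\beta_0)\,d\Lambda_0\}$. Since $y=\pi kM$,

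$$U(a)=\int a\,d\mathcal M-\sum_jD_j\,q^a_j(Z_j,H_j),\qquad q_j^a=\frac1\pi\int_{I_j}a\,y\,e\,d\Lambda_0.$$

The function $q_j^a$ has mean zero under $Q_j$.

Contributions from different intervals are orthogonal, since each has mean zero given the earlier data. Within $I_j$, the variable $D_jq_j$ is orthogonal to the martingale integrals, because those integrals are constant given $D_j=1$ and $H_j$. The martingale isometry now gives

$$P[U(a)S_q']=0,\qquad P[U(a)S_{g'}]=\int\mu[y\,m\,a\,u_{g'}]\,d\Lambda_0.$$

In the first identity, the two nonzero terms are $\pm\int\mu[a\,y\int e\,q\,dQ]\,d\Lambda_0$, and they cancel.

Let $g=\sigma^{-1}f$. By (A.6), $P[\varphi_fS_{g'}]=\langle f,g'\rangle$, which is the derivative of $\theta(f)$ in direction $g'$. The identity in the proof of Proposition 3, with $\hat m=m$, shows that the bounded function $\varphi_f$ keeps mean zero when the censoring law or the law of $Z_0$ changes. It is therefore orthogonal to their scores, and so it is a gradient of $\theta(f)$.

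Finally, the equation $a_g+\Gamma_ha_g=u_g$ says that $\varphi_f=S_g-S'_q$ with $q=q^{a_g}$. Thus $\varphi_f$ is itself the score of a submodel with fixed censoring law. It is consequently the efficient influence function, whether or not that law is known. The same representation gives $P\varphi_{f'}\varphi_f=P[\varphi_{f'}S_g]=\langle f',\sigma^{-1}f\rangle$. □
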